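\documentclass[conference,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rel}{\operatorname{R}_\varrho}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Net}{\mathcal{N}}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title{Minimal depth for approximation in $L^p(\mu)$\\ with ReLU neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how far a favorable data distribution $\mu$ on $\R^d$ can reduce the depth that ReLU networks need to approximate smooth functions in $L^p(\mu)$. For the Lebesgue measure, networks with $L$ layers and $W$ weights are known to attain the error $W^{-\alpha}$ only if $\alpha \dim\mu \leq 2d \lfloor L/2 \rfloor$. We show that \emph{every} finite Borel measure satisfies this bound with $2d$ replaced by $K_d = \lfloor (d+2)^2/4 \rfloor$, and that this constant is optimal. Hence the bound for the Lebesgue measure extends to all distributions if and only if $d \leq 3$. In particular, the depth required to attain the optimal rate for $C^\beta$ functions, minimized over all Ahlfors regular measures, equals $2 \lceil \beta / K_d \rceil$ up to four layers.
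\end{abstract}

\section{Introduction}

Neural networks with the ReLU activation function $\varrho(x) = \max\{0,x\}$ are a standard model in machine learning. One of the few rigorous explanations for the role of their depth comes from approximation theory: these networks are piecewise affine, and so they can exploit high smoothness of a target function only if they have many layers \cite{SafranShamir,Yarotsky17,PV,GKNV}.

In learning problems, the error is measured in $L^p(\mu)$, where $\mu$ is the distribution of the data. Voigtlaender and Petersen \cite{VP} proved that no choice of $\mu$ spoils the known \emph{upper} bounds. For each finite Borel measure $\mu$ on $Q := [-\frac12,\frac12]^d$, a $C^\beta$ function can be approximated to accuracy $\eps$ with $\mathcal{O}(\eps^{-d/\beta})$ weights and, up to a logarithmic factor, $\mathcal{O}(1+\beta/d)$ layers. The \emph{lower} bound of order $\beta/d$ with which they compare this depth concerns only the Lebesgue measure $\lambda$. Its proof restricts the network to line segments, and such segments need not carry any mass of a general measure.

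In this paper, we ask whether the lower bound also holds for every $\mu$. That is, \emph{can the data be distributed so that much shallower networks attain the optimal rate for this distribution, and if so, how shallow can they be?} The answer depends on the ambient dimension. If $d \leq 3$, the known lower bound holds for all measures. If $d \geq 4$, the depth can be reduced to about $8\beta/(d+2)^2$, but no further.

\paragraph*{Structure of the paper}
In Section~\ref{sec:Bounds}, we recall what is known for the Lebesgue measure and state our bound for arbitrary measures; see Theorem~\ref{thm:Lower}. Section~\ref{sec:Optimality} discusses its optimality, which is the content of Theorem~\ref{thm:Upper}. The last two sections contain the proofs.

\section{Depth bounds for ReLU networks}
\label{sec:Bounds}

We first fix the terminology, following the conventions of \cite{VP}. We write $\underline{m} := \{1,\dots,m\}$.

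\begin{definition}
A \emph{network} of \emph{depth} $L(\Phi) = L$ is a tuple $\Phi = ((A_1,b_1),\dots,(A_L,b_L))$ of matrices and vectors of matching sizes. With $T_i x := A_i x + b_i$, its \emph{realization} is
\[
  \Rel(\Phi) := T_L \circ \varrho \circ T_{L-1} \circ \cdots \circ \varrho \circ T_1 ,
\]
where $\varrho$ acts componentwise. The entries of the $A_i$ and $b_i$ are the \emph{weights}, and $W(\Phi)$ counts the nonzero ones. We call $\Phi$ \emph{$(s,\eps)$-quantized} if its weights lie in $[-\eps^{-s},\eps^{-s}] \cap 2^{-s\lceil \log_2(1/\eps)\rceil}\Z$.

Let $L \geq 2$ and $\alpha > 0$. A function $f$ \emph{has rate $\alpha$ at depth $L$} in $L^p(\mu)$ if there is $C > 0$ such that for each $W \in \N$, some network $\Phi$ satisfies
\[
  L(\Phi) \leq L, \qquad W(\Phi) \leq W, \qquad \|f - \Rel(\Phi)\|_{L^p(\mu)} \leq C\, W^{-\alpha}.
\]
\end{definition}

The (upper Hausdorff) \emph{dimension} of a measure $\mu$ on $Q$ is
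\[
  \dim\mu := \inf\{\dim_H E \colon E \subset Q \text{ Borel},\ \mu(Q \setminus E) = 0\}.
\]
For $D > 0$, we call $\mu$ (Ahlfors) \emph{$D$-regular} if the balls of radius $r \leq 1$ centered in $\supp\mu$ have measure comparable to $r^D$. In this case, $\dim\mu = D$.

\subsection{The Lebesgue measure}

The bound quoted in \cite{VP} is $\alpha \leq 2L$ for nonlinear $C^3$ functions; see \cite{PV,SafranShamir}. The dependence on $L$ was later sharpened as follows.

\begin{theorem}[{\cite[Theorem 4.17]{GKNV}}]\label{thm:Lebesgue}
Let $p \in (0,\infty)$. If a nonzero $f \in C_c^3\big((-\frac12,\frac12)^d\big)$ has rate $\alpha$ at depth $L$ in $L^p(\lambda)$, then $\alpha \leq 2\lfloor L/2 \rfloor$.
\end{theorem}

To compare different measures, one has to account for their dimension. If $\mu$ is $D$-regular, then the unit ball of $C^\beta(Q)$ has metric entropy of order $\eps^{-D/\beta}$ in $L^p(\mu)$, so that $\beta/D$ replaces $\beta/d$ as the optimal rate. Thus, $\alpha \dim\mu$ is the amount of smoothness that the networks exploit. In these terms, Theorem~\ref{thm:Lebesgue} reads
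\begin{equation}\label{eq:Lebesgue}
  \alpha \, \dim\mu \leq 2d \, \lfloor L/2 \rfloor \qquad \text{for } \mu = \lambda .
\end{equation}

\subsection{Arbitrary measures}

For a general measure, a nonlinear function can be trivial to approximate; consider $|x|^2$ on a sphere. We therefore test the networks on finitely many monomials. Set
\begin{equation}\label{eq:K}
  K_d := \max_{n \in \underline{d}} \, (n+1)(d+1-n) = \Big\lfloor \frac{(d+2)^2}{4} \Big\rfloor .
\end{equation}
The following is our main result. It is proved in Section~\ref{sec:LowerProof}.

\begin{theorem}\label{thm:Lower}
Let $d \in \N$, $L \geq 2$, and $\alpha,p \in (0,\infty)$, and let $\mu$ be a finite Borel measure on $Q$. If each of the monomials $x_i^j$ with $i \in \underline{d}$ and $j \in \underline{d+1}$ has rate $\alpha$ at depth $L$ in $L^p(\mu)$, then
\[
  \alpha \, \dim\mu \leq K_d \, \lfloor L/2 \rfloor .
\]
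\end{theorem}

No regularity of $\mu$ is assumed, and the weights are arbitrary real numbers. Since $K_d = 2d$ for $d \leq 3$, Estimate~\eqref{eq:Lebesgue} holds for \emph{all} measures in these dimensions. For $d \geq 4$, we have $K_d > 2d$.

\paragraph*{Further results}
Nakada and Imaizumi \cite{NI} attain the rate $\beta/D$ at a fixed depth whenever $D$ exceeds the Minkowski dimension of $\supp\mu$. For large $\beta$, their depth is of order $\beta \log\beta / D$. Bounds for general widths and depths are given in \cite{NL} for sets of low dimension and in \cite{Nagler} for the cube. The limited smoothness adaptivity of ReLU networks is contrasted with smooth activations in \cite{LWWZ}, and particular fractal distributions are used for depth separation in \cite{MSS}. We are not aware of an earlier depth bound that applies to all measures.

\section{Optimality of the depth bound}
\label{sec:Optimality}

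One might suspect that the quadratic growth of $K_d$ is an artifact of the proof. The next result, proved in Section~\ref{sec:UpperProof}, shows that $K_d$ is the correct constant in every dimension.

\begin{theorem}\label{thm:Upper}
Let $d \in \N$ and $D \in (0,1)$. There is a $D$-regular probability measure $\mu$ on $Q$ with the following property. For all $\beta, B > 0$, there are $C > 0$ and $s \in \N$ such that for $\eps \in (0,\frac12)$ and $f \in C^\beta(Q)$ with $\|f\|_{C^\beta} \leq B$, some $(s,\eps)$-quantized network $\Phi$ satisfies
\[
  L(\Phi) = 2\lceil \beta/K_d \rceil + 4, \qquad
  W(\Phi) \leq C \eps^{-D/\beta}, \qquad
  \sup_{\supp\mu} |f - \Rel(\Phi)| \leq C\eps .
\]
\end{theorem}

If $\beta$ is a multiple of $K_d$, these networks achieve $\alpha \dim\mu = K_d(\lfloor L/2 \rfloor - 2)$. Letting $\beta \to \infty$, we see that $K_d$ cannot be decreased in Theorem~\ref{thm:Lower}.

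Fix $p \in (0,\infty)$. For a $D$-regular measure $\mu$, let $L_\mu(\beta)$ be the least $L \geq 2$ such that every $f \in C^\beta(Q)$ has rate $\beta/D$ at depth $L$ in $L^p(\mu)$. The two theorems immediately give the following.

\begin{corollary}\label{cor:Depth}
For all $d \in \N$ and $\beta > 0$,
\[
  2\lceil \beta/K_d \rceil \;\leq\; \min_\mu L_\mu(\beta) \;\leq\; 2\lceil \beta/K_d \rceil + 4 ,
\]
where $\mu$ ranges over the regular measures on $Q$ of all positive dimensions. A single measure attains the upper bound for all $\beta$.
\end{corollary}

The two factors in \eqref{eq:K} reflect two competing uses of the coordinates. If $n$ coordinates of the data equal $t, t^2, \dots, t^n$, then affine functions act as polynomials of degree $n$, and approximate to order $n+1$ instead of $2$. But then only $d+1-n$ independent directions remain in which the neurons can subdivide the data. Theorem~\ref{thm:Lower} says that no measure evades this trade-off.

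To summarize:
\begin{itemize}
  \item Estimate~\eqref{eq:Lebesgue} holds for all measures and depths if and only if $d \leq 3$.
  \item Theorem~\ref{thm:Lebesgue} gives $L_\lambda(\beta) \geq \beta/d$. As $\beta \to \infty$, the best measure thus reduces the depth by a factor of at least $K_d/(2d) \geq d/8$.
  \item Our extremal measures have dimension $D < 1$. We leave open the best constant for a prescribed dimension $D \geq 1$, as well as the gap of four layers in Corollary~\ref{cor:Depth}.
\end{itemize}

\section{Proof of Theorem~\ref{thm:Lower}}
\label{sec:LowerProof}

We will construct a decreasing sequence of sets on which more and more accurate networks are affine. Once a set of large measure is known on which the monomials are almost affine, it must be close to a cylinder over the moment curve. This makes the subsequent steps cheaper in terms of measure, which in turn forces a higher degree of curvature, until we run out of coordinates.

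We say that a real function \emph{splits} a set if it takes both a positive and a nonpositive value on it. Our first lemma is a variant of the cutting lemma of computational geometry \cite{CF}, with the usual exponent $d$ lowered to $d+1-n$. Its proof follows the classical route through $\eps$-nets. The use of a random order to keep a moving triangulation stable is borrowed from kinetic data structures; see \cite{KRS}.

We need two standard facts. First, a family of sets defined by a fixed first-order formula over the ordered field $\R$, with varying real parameters, has finite VC dimension \cite[Chapter 5]{vdD}. Second, given $R \geq 2$, a probability measure on a finite set, and a family of subsets of VC dimension at most $v$, there are $\mathcal{O}_v(R \log R)$ points that meet every member of measure greater than $1/R$; this is the $\eps$-net theorem \cite{HW}.

\begin{lemma}\label{lem:Cutting}
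There is $c = c(d) > 0$ with the following property. Let $R \geq 2$, $\delta \in (0,1)$, and $n \in \underline{d+1}$, and let $\nu$ be a probability measure on a Borel set $E \subset Q$. Assume that
\begin{enumerate}
  \item[(a)] for all $i \in \underline{d}$ and $j \in \underline{n}$, the monomial $x_i^j$ differs on $E$ by at most $\delta^n$ from some affine function;
  \item[(b)] each axis-parallel cube of side length $\delta$ has $\nu$-measure at most $R^{-c}$.
\end{enumerate}
Then $n \leq d$. Moreover, for each finitely supported probability measure $\pi$ on the affine functions $\R^d \to \R$, there is a Borel set $E' \subset E$ with
\[
  \nu(E') \geq (cR\log R)^{-(d+1-n)}
  \qquad \text{and} \qquad
  \pi(\{h \colon h \text{ splits } E'\}) \leq 1/R .
\]
\end{lemma}

\begin{proof}
All implied constants depend only on $d$. Let $\eta := R^{-c'}$ with $c' = c'(d)$ sufficiently large, and take $c \geq dc' + 1$.

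\emph{Step 1 (The curve).}
Partition $\R$ into intervals of length $\delta$. For each $i$, at most $1/\eta$ of these intervals $J$ satisfy $\nu(\{x_i \in J\}) > \eta$. By (b), the points all of whose coordinates lie in such intervals have measure at most $\eta^{-d} R^{-c} \leq \frac12$. After renumbering the coordinates, we thus find a Borel set $E_1 \subset E$ with $\nu(E_1) \geq \frac{1}{2d}$ and $\nu(E_1 \cap \{x_1 \in J\}) \leq \eta$ for all intervals $J$ of the partition. By (a), there is an affine map $y : \R^d \to \R^n$ such that
\[
  y(x) \in U(x_1) \text{ for } x \in E,
  \qquad \text{where} \quad
  U(t) := (t,t^2,\dots,t^n) + [-\delta^n,\delta^n]^n .
\]

For a nonconstant affine $g : \R^n \to \R$, let $T(g)$ be the set of all $t \in [-\frac12,\frac12]$ for which $g$ has a zero in $U(t)$. Normalize $g$ so that $\|\nabla g\|_{\ell^1} = 1$. Then $T(g)$ is given by the inequality $|P(t)| \leq \delta^n$ for the polynomial $P(t) := g(t,\dots,t^n)$, and so it consists of at most $n$ intervals. If one of them has length $l > 0$, then Lagrange interpolation at equidistant nodes shows that all coefficients of $P$ are $\lesssim \delta^n l^{-n}$ in modulus. Hence $l \lesssim \delta$, and therefore
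\begin{equation}\label{eq:Bad}
  \nu(E_1 \cap \{x_1 \in T(g)\}) \lesssim \eta .
\end{equation}
If $y$ were not surjective, then $g \circ y \equiv 0$ for some such $g$. This would give $x_1 \in T(g)$ for all $x \in E$, contradicting \eqref{eq:Bad}. Thus $y$ is surjective, and $q := d - n \geq 0$. Choose a linear map $z : \R^d \to \R^q$ such that $(y,z)$ is an affine coordinate system. We call the sets $y^{-1}(w)$ \emph{fibers}.

\emph{Step 2 (General position).}
Replace each $h \in \supp\pi$ by an affine function $\tilde h$ with $|\tilde h - (h - \tau)| \leq \tau/2$ on $Q$. Outside of $\{0 < h \leq 2\tau\}$, the function $\tilde h$ has no zero in $Q$, and it is positive exactly where $h$ is. For small $\tau > 0$, removing all these exceptional sets from $E_1$ leaves a set $E_2$ with $\nu(E_2) \geq \frac{3}{8d}$. Say that a function \emph{crosses} a set if it takes both a positive and a negative value on it. It now suffices to find a large $E' \subset E_2$ such that the $\tilde h$ crossing $E'$ have total weight at most $1/R$.

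We add $2q$ \emph{auxiliary} functions of weight zero, namely small perturbations of $M \pm z_j$ with $M$ large. They are positive on $Q$, and the set where all of them are nonnegative meets each fiber in a bounded set. We choose all perturbations generically. Then any $q$ of our functions have linearly independent gradients with respect to $z$, and any $q+1 \leq d$ of them have linearly independent gradients.

\emph{Step 3 (A net and its vertices).}
A \emph{moving simplex} is a set of the form
\[
  \Delta = \bigcup_{t \in J} \, \bigcup_{w \in U(t)} \conv\{v_0(w),\dots,v_q(w)\},
\]
where $J$ is an interval and $v_0,\dots,v_q : \R^n \to \R^d$ are affine. It is semialgebraic, and the statement ``$h$ crosses $\Delta$'' is a first-order formula of size $\lesssim 1$ in the parameters of $h$ and $\Delta$. By the two facts above, there is a subfamily $\Net$ of at most $m \lesssim R\log R$ of our functions with the following property: if no member of $\Net$ crosses a moving simplex, then the functions crossing it have total weight at most $1/R$. We include the auxiliary functions in $\Net$.

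For $I \subset \Net$ with $|I| = q$, let $v_I(w)$ be the unique common zero of $I$ in the fiber $y^{-1}(w)$. The map $v_I$ is affine, and by Step~2, $h \circ v_I$ is nonconstant for $h \in \Net \setminus I$. Set $T_I := \bigcup_{h \in \Net \setminus I} T(h \circ v_I)$. By \eqref{eq:Bad} and since $c'$ is large, the set
\[
  E_3 := \{x \in E_2 \colon x_1 \notin T_I \text{ for all } I\}
\]
satisfies $\nu(E_3) \geq \frac{1}{4d}$.

A \emph{vertex} is a pair $u = (I,J)$, where $J$ is a connected component of $[-\frac12,\frac12] \setminus T_I$. There are $\lesssim m^{q+1}$ vertices. Every point of $\R^d$ has a sign vector in $\{-1,0,1\}^{\Net}$. Since $\bigcup_{t \in J} U(t)$ is connected, the sign vector of $v_I(w)$ is the same for all $w$ in this set. We denote it by $\sigma(u)$; it has exactly $q$ zeros.

\emph{Step 4 (Few simplices).}
Write $\sigma \preceq \sigma'$ if $\sigma'$ agrees with $\sigma$ in all nonzero entries of $\sigma$. Each vertex $u$ admits exactly $3^q$ sign vectors $\sigma \succeq \sigma(u)$. Order the vertices uniformly at random. For a set $V$ of vertices, let $V_\sigma := \{u \in V \colon \sigma(u) \preceq \sigma\}$, and let $S(V)$ be the set of all tuples
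\begin{equation}\label{eq:Tuple}
  (u, \min V_{\sigma_1}, \dots, \min V_{\sigma_q})
  \qquad \text{with } u \in V \text{ and } \sigma(u) = \sigma_0 \preceq \sigma_1 \preceq \dots \preceq \sigma_q .
\end{equation}

Suppose that $V'$ arises from $V$ by inserting or deleting one vertex $u'$. At most $3^{q^2}$ tuples in $S(V')$ begin with $u'$. Any other tuple in $S(V') \setminus S(V)$ comes from a chain containing some $\sigma$ with $\min V'_\sigma \neq \min V_\sigma$. This requires that $\sigma \succeq \sigma(u')$ and that $u'$ is the first element of $V_\sigma \cup V'_\sigma$. For a given $\sigma$, the latter has probability at most $1/|V'_\sigma|$, while at most $3^{q^2}|V'_\sigma|$ tuples come from chains containing $\sigma$. Hence
\[
  \mathbb{E}\,|S(V') \setminus S(V)| \leq 3^{q^2}(1 + 3^q).
\]

Let $V(t)$ be the set of vertices $(I,J)$ with $t \in J$. As $t$ increases, each vertex enters once and leaves at most once. So all sets $V(t)$ occur in one deterministic sequence that starts from the empty set and consists of $\lesssim m^{q+1}$ insertions and deletions. We can therefore fix an order for which $S := \bigcup_t S(V(t))$ has $\lesssim m^{q+1}$ elements.

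With a tuple $((I_j,J_j))_{j=0}^q \in S$, we associate the moving simplex given by the interval $\bigcap_j J_j$ and the maps $v_{I_j}$. All vertices in \eqref{eq:Tuple} have sign vectors $\preceq \sigma_q$. Hence no member of $\Net$ crosses this moving simplex.

\emph{Step 5 (Covering).}
We claim that these moving simplices cover $E_3$. Let $x \in E_3$, $w := y(x) \in U(x_1)$, and $V := V(x_1)$. For each $I$, there is exactly one vertex $(I,J) \in V$, and we identify it with the point $v_I(w)$. No point of the fiber $y^{-1}(w)$ has more than $q$ zeros in its sign vector, and the points with $q$ zeros are precisely the elements of $V$.

Set $\xi_q := x$. Suppose that $j \geq 1$ and that $\xi_j \in y^{-1}(w)$ has been defined, with a sign vector $\sigma_j \preceq \sigma_q$ that has at least $q-j$ zeros. The points of the fiber with sign vector $\preceq \sigma_j$ form a polyhedron $F_j$, which is bounded because of the auxiliary functions. Its extreme points belong to $V_{\sigma_j}$, so that $u_j := \min V_{\sigma_j} \in F_j$ is defined.

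If $\sigma_j$ has $q$ zeros, let $\xi_{j-1} := \xi_j$. Otherwise $u_j \neq \xi_j$, and we let $\xi_{j-1}$ be the last point of $F_j$ on the ray from $u_j$ through $\xi_j$; its sign vector has an additional zero. In both cases, $\sigma_{j-1} \preceq \sigma_j$ and $\xi_j \in \conv\{u_j,\xi_{j-1}\}$. Finally, $\xi_0$ has $q$ zeros. Thus $(\xi_0,u_1,\dots,u_q) \in S(V)$ and $x \in \conv\{\xi_0,u_1,\dots,u_q\}$, which proves the claim.

Consequently, one of the moving simplices $\Delta$ satisfies $\nu(E_3 \cap \Delta) \gtrsim m^{-(q+1)}$. Since $q+1 = d+1-n$, the set $E' := E_3 \cap \Delta$ is as required if $c$ is large enough.
\end{proof}

We will apply Lemma~\ref{lem:Cutting} repeatedly, as in the hierarchical cuttings of \cite{Chazelle}. The next lemma shows that \emph{two} layers can be made affine in about $\log_r W$ rounds. It is a counterpart of the bound $\mathcal{O}(W^{\lfloor L/2 \rfloor})$ from \cite{GKNV} for the number of pieces along a line.

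\begin{lemma}\label{lem:Rounds}
Let $j \in \N$ and $r \geq j+3$, and let $\Phi$ be a network with $L \geq 2$ layers and $W(\Phi) \leq r^j$. Suppose that sets $E_0 \supset E_1 \supset \cdots$ in $\R^d$ are chosen one after another. Given $E_0,\dots,E_t$, one can specify two finite lists of affine functions such that the following holds. If, in every round $t$, at most a fraction $1/r$ of the entries of each list splits $E_{t+1}$, then $\Rel(\Phi)$ agrees with an affine map on $E_t$ for $t \geq \lfloor L/2 \rfloor (j+2)$.
\end{lemma}

\begin{proof}
We use $\lfloor L/2 \rfloor$ phases of $j+2$ rounds each. Assume that at the start of phase $i$, the outputs of layer $2i-2$ are affine on the current set, where layer $0$ is the input. Then the same holds for the preactivations of layer $2i-1$.

The first list contains those preactivations of layer $2i-1$ that split the current set, each repeated once for every nonzero outgoing weight of its neuron. Call a neuron of layer $2i$ \emph{blocked} if it receives a nonzero weight from a neuron in the first list. If it is not blocked, then its preactivation is affine on the current set. The second list contains the preactivations of unblocked neurons that split the current set. If layer $2i$ is the output layer, we leave this list empty.

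Let $a_u$ and $b_u$ be the lengths of the two lists after $u$ rounds of the phase. A neuron whose preactivation splits a set has a nonzero incoming weight, so $a_0, b_0 \leq r^j$. At most $a_u$ neurons are blocked, and only these can newly enter the second list. Hence
\[
  a_{u+1} \leq a_u / r \qquad \text{and} \qquad b_{u+1} \leq b_u / r + a_u .
\]
By induction, $a_u \leq r^{j-u}$ and $b_u \leq (1+ur)\, r^{j-u}$. For $u = j+2$, both bounds are less than one, so both lists are empty. Thus the outputs of layer $2i$ are affine on the current set. Since $2\lfloor L/2 \rfloor \geq L-1$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Lower}]
Let $\ell := \lfloor L/2 \rfloor$, and suppose that the claim fails. Choose $a \in (0,\alpha)$ and $D \in (0,\dim\mu)$ with $aD > K_d \, \ell$.

We extend the given networks to depth exactly $L$ using $x = \varrho(x) - \varrho(-x)$, and run them in parallel. This yields vector-valued networks $\Psi_i$ with $W(\Psi_i) \leq 2^i$ that approximate all our monomials with $L^p(\mu)$ error $\mathcal{O}(2^{-\alpha i})$. Let $e_i(x)$ be the largest of the errors of $\Psi_i$ at $x$. By Markov's inequality and the Borel--Cantelli lemma, $\mu$ is concentrated on the union over $i_0 \in \N$ of the compact sets
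\[
  \{x \in Q \colon e_i(x) \leq 2^{-ai} \text{ for all } i \geq i_0\}.
\]
One of these sets, which we call $E_0$, thus has Hausdorff dimension greater than $D$. Frostman's lemma \cite[Theorem 8.8]{Mattila} provides a probability measure $\mu_0$ on $E_0$ that gives mass $\mathcal{O}(\delta^D)$ to every cube of side length $\delta$.

Let $c$ be the constant from Lemma~\ref{lem:Cutting}. For $2 \leq n \leq d+1$, we have $n(d+2-n) \leq K_d < aD/\ell$. Hence we can successively choose integers $0 = t_1 < t_2 < \dots < t_{d+1} =: T$ with $t_2 \geq 3\ell$ such that for these $n$,
\begin{equation}\label{eq:Schedule}
  d\, t_{n-1} + (d+2-n)\, t + c + 1 \leq \frac{aD}{n} \Big( \frac{t}{\ell} - 3 \Big)
  \qquad \text{for all } t \geq t_n .
\end{equation}
Now let $r$ be a large power of two. All quantities chosen so far are independent of $r$, and $o(1)$ will refer to $r \to \infty$. Set $R := 2Tr$, and $\Phi_j := \Psi_{j\log_2 r}$ for $j \in \underline{T}$. Then $W(\Phi_j) \leq r^j$, and $\Phi_j$ has error at most $r^{-aj}$ on $E_0$.

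We construct Borel sets $E_0 \supset E_1 \supset \dots \supset E_T$. Let $n(t)$ be the largest $n$ with $t_n \leq t$, and let $\nu_t$ be the normalized restriction of $\mu_0$ to $E_t$. In round $t < T$, each of the networks $\Phi_1,\dots,\Phi_T$ supplies the two lists from Lemma~\ref{lem:Rounds}. If all lists are empty, let $E_{t+1} := E_t$. Otherwise, let $\pi$ be the average of the uniform distributions on the nonempty lists, and obtain $E_{t+1}$ from Lemma~\ref{lem:Cutting}, applied to $\nu_t$ with $n = n(t)$. Then at most a fraction $2T/R = 1/r$ of each list splits $E_{t+1}$, and
\begin{equation}\label{eq:Loss}
  \mu_0(E_{t+1}) \geq r^{-(d+1-n(t)) - o(1)} \, \mu_0(E_t) .
\end{equation}

To justify this, we show by induction on $t \leq T$ that $\nu_t$ satisfies conditions (a) and (b) with $n = n(t)$ and a suitable $\delta$. If $n = 1$, then (a) holds for every $\delta$, and (b) holds for all small $\delta$. If $n \geq 2$, let $j := \lfloor t/\ell \rfloor - 2 \in \underline{T}$. By Lemma~\ref{lem:Rounds}, $\Rel(\Phi_j)$ is affine on $E_t$, which gives (a) with $\delta := r^{-aj/n}$. In \eqref{eq:Loss}, the number $d+1-n(\cdot)$ is at most $d$ in the first $t_{n-1}$ rounds, and at most $d+2-n$ in all later ones. Since $j \geq t/\ell - 3$, Estimate~\eqref{eq:Schedule} shows that each cube of side length $\delta$ has $\nu_t$-measure at most
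\[
  r^{-aDj/n \,+\, d\, t_{n-1} + (d+2-n)t \,+\, o(1)} \leq r^{-c-1+o(1)} \leq R^{-c},
\]
provided that $r$ is large. This is (b).

For $t = T$, the hypotheses of Lemma~\ref{lem:Cutting} therefore hold with $n = d+1$. This contradicts the first assertion of that lemma.
\end{proof}

\section{Proof of Theorem~\ref{thm:Upper}}
\label{sec:UpperProof}

We begin by constructing the measure. Let $n := \lceil d/2 \rceil$ and $k := d+1-n$, so that $(n+1)k = K_d$, and let $\theta := 2^{-1/D} < \frac12$. For $\omega \in \{0,1\}^{\N}$, set
\[
  t := \frac12 \sum_{i \geq 1} \omega_i \, \theta^i ,
  \qquad
  z_a := \frac12 \sum_{i \equiv a \ (\mathrm{mod}\ k)} \omega_i \, \theta^{(n+1)i}
  \quad \text{for } 1 \leq a < k,
\]
and
\[
  x(\omega) := (t,t^2,\dots,t^n,z_1,\dots,z_{k-1}) \in [0,\tfrac12)^d .
\]
Let $\mu$ be the law of $x(\omega)$ for independent uniform digits $\omega_i$. If $\omega$ and $\omega'$ first differ at index $i$, then $|x(\omega) - x(\omega')|$ is comparable to $\theta^i$, because $\theta < \frac12$. Since $\theta^{iD} = 2^{-i}$, the measure $\mu$ is $D$-regular.

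The coordinates $z_a$ repeat digits of $t$. They let a network read $k$ streams of digits at once, while varying too little to affect the approximation error. To read the digits, we use a form of bit extraction; compare \cite{BMM,Yarotsky18}.

\begin{lemma}\label{lem:Reading}
Let $0 < \vartheta \leq \theta$, and let $i_1 < \dots < i_M$ be positive integers. Consider inputs
\[
  v = \frac12 \sum_{j=1}^M b_j \, \vartheta^{i_j} + v'
  \qquad \text{with } b \in \{0,1\}^M \text{ and } 0 \leq v' \leq \frac12 \sum_{i > i_M} \vartheta^i .
\]
For every $F : \{0,1\}^M \to [0,1]$, the map $v \mapsto (b_1,\dots,b_M,F(b))$ is computed by a network with one hidden layer and $\mathcal{O}(2^M)$ nonzero weights, each of size $\mathcal{O}_\theta(\vartheta^{-i_M})$.
\end{lemma}

\begin{proof}
The inputs with prescribed $b_1,\dots,b_j$ lie in an interval, and these $2^j$ intervals are separated by gaps of length at least $\frac{1-2\theta}{2(1-\theta)} \vartheta^{i_j}$. So any function of $b_1,\dots,b_j$ is a piecewise affine function of $v$, obtained by interpolating linearly across the gaps. This takes two neurons per gap. Hence $b_j$ costs $\mathcal{O}(2^j)$ weights, and $F(b)$ costs $\mathcal{O}(2^M)$ weights. Summing over $j$ gives the claim.
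\end{proof}

The other ingredient is that one ReLU neuron multiplies a number in $[0,1]$ by binary digits exactly, an idea also used in \cite{SafranShamir}.

\begin{proof}[Proof of Theorem~\ref{thm:Upper}]
All implied constants may depend on $d,D,\beta,B$. Set $\ell := \lceil \beta/K_d \rceil$, $M := \lceil \frac{D}{\beta} \log_2(1/\eps) \rceil$, and $I := k\ell M$. Then
\begin{equation}\label{eq:Scales}
  2^M \leq 2\eps^{-D/\beta}
  \qquad \text{and} \qquad
  \theta^{(n+1)I} = \theta^{K_d \ell M} \leq \theta^{\beta M} \leq \eps .
\end{equation}
We describe the network on an input $x = x(\omega)$. All numbers that we store are nonnegative, so each of them can be passed to the next layer using a single weight. In particular, we pass on the input $x$.

\emph{Step 1 (The digits).}
Divide $\underline{I}$ into $\ell$ consecutive blocks of length $kM$. For $j \in \underline{\ell}$, block $j$ is read as follows.
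\begin{itemize}
  \item Layer $2j-1$ applies Lemma~\ref{lem:Reading} to each $z_a$, from which the contributions of the earlier blocks have been subtracted. This yields all $\omega_i$ in block $j$ with $k \nmid i$.
  \item Layer $2j$ stores these digits. It also stores the $k$ remainders obtained by subtracting from $t,z_1,\dots,z_{k-1}$ the contributions of all digits read so far.
  \item The remainder of $t$ now involves only the $M$ indices in block $j$ that are divisible by $k$, the last of which is $jkM$, and the indices $i > jkM$. Layer $2j+1$ applies Lemma~\ref{lem:Reading} to it, and layer $2j+2$ stores the resulting digits.
\end{itemize}
The last item for block $j$ runs in parallel with the first two items for block $j+1$. Each remainder is an affine combination of the $\mathcal{O}(2^M)$ neurons of the preceding layer. Hence, using $\mathcal{O}(2^M)$ weights in total, we have $\omega_1,\dots,\omega_I$ available in layer $2\ell+2$.

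\emph{Step 2 (The Taylor coefficients).}
Let $u := (\omega_1,\dots,\omega_M)$, and let $p_u$ be the Taylor polynomial of $f$ of degree $\lceil \beta \rceil - 1$ at the point $x(u,0,0,\dots)$. Then $|f(x) - p_u(x)| \lesssim \theta^{\beta M} \leq \eps$. The coefficients of $p_u$ in the monomial basis lie in $[-C_1,C_1]$ for some $C_1 \lesssim 1$. Round each of them, with error $\lesssim \eps$, to a number of the form
\[
  -C_1 + 2C_1 \sum_{i=1}^{\lceil \beta/D \rceil M} e_i \, 2^{-i}
  \qquad \text{with } e_i \in \{0,1\},
\]
and call the resulting polynomial $\tilde p_u$.

Divide all these digits into $\mathcal{O}(1)$ groups of size $M$, and encode a group $(e'_1,\dots,e'_M)$ as $\frac12 \sum_i e'_i \, \theta^i$. Each code is a function of $u$. By Lemma~\ref{lem:Reading}, layers $1$ and $2$ compute the codes from $t$, and layers $3$ and $4$ recover their digits. This takes $\mathcal{O}(2^M)$ weights and runs in parallel with Step~1. Since $4 \leq 2\ell+2$, layer $2\ell+2$ holds the vector $b$ of all $\mathcal{O}(M)$ digits from both steps.

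\emph{Step 3 (The output).}
Let $\bar t$ and $\bar z$ arise from $t$ and $z = (z_1,\dots,z_{k-1})$ by dropping all terms with $i > I$. By \eqref{eq:Scales}, we have $|t - \bar t|^{n+1} \leq \eps$ and $|z - \bar z| \lesssim \eps$. Write the Taylor polynomial of degree $n$ at $\bar t$ of the function $\tau \mapsto \tilde p_u(\tau,\dots,\tau^n,\bar z)$ as $\sum_{j=0}^n c_j \tau^j$. Since $t^j = x_j$ for $j \in \underline{n}$, we get, with $x_0 := 1$,
\[
  \Big| f(x) - \sum_{j=0}^n c_j \, x_j \Big| \lesssim \eps .
\]
Each $c_j$ is a fixed polynomial in $\bar t$, $\bar z$, and the coefficients of $\tilde p_u$. These quantities are affine functions of $b$ whose coefficient vectors have $\ell^1$ norm $\lesssim 1$. Therefore, $\sum_j c_j x_j$ is a linear combination, with bounded coefficients, of $M^{\mathcal{O}(1)}$ terms of the form
\[
  x_j \prod_{i \in S} b_i = \varrho\Big( x_j + \sum_{i \in S} b_i - |S| \Big),
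  \qquad |S| \lesssim 1 .
\]
These terms form layer $2\ell+3$, and the output layer $2\ell+4$ combines them. The whole network has $\lesssim 2^M + M^{\mathcal{O}(1)} \lesssim \eps^{-D/\beta}$ nonzero weights.

\emph{Step 4 (Quantization).}
All weights are of size $\lesssim \theta^{-(n+1)I} \leq \eps^{-\mathcal{O}(1)}$. The depth is fixed, and the number of nonzero weights is at most $\eps^{-\mathcal{O}(1)}$. By induction over the layers, changing each nonzero weight by at most $\gamma \leq 1$ thus changes the output on $Q$ by at most $\gamma \, \eps^{-\mathcal{O}(1)}$. For sufficiently large $s = s(d,D,\beta,B)$, rounding the weights hence gives an $(s,\eps)$-quantized network with an additional error of at most $\eps$.
\end{proof}

\end{document}
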